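\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}

\title{Universal Approximation on Compact Subsets of $H^n$\\ via a Weighted Average and a Geometric Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that finite sums of scalar nonlinearities of linear measurements are dense in $C(K)$ when $K$ is a compact subset of a product of Hilbert spaces. A Gaussian-weighted average of finitely many values of the target is a quotient of two exponential sums, and a geometric series removes the denominator. The proof uses no approximation theorem and no reduction of dimension. It gives a formula for the approximant and applies unchanged to Banach-valued maps.
\end{abstract}

\noindent\textbf{Keywords:} universal approximation; ridge functions; exponential sums; compact sets; elementary proof

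\section{Introduction}

A model whose inputs $x_1,\dots,x_n$ lie in a Hilbert space $H$ often sees them only through finitely many linear measurements. Krylov and Penkin \cite[Theorem~1]{KP} show that very simple models of this kind are universal: on a compact set $K\subset H^n$, the sums
\[
  \sum_{j=1}^r \zeta_j\Bigl(\sum_{i=1}^n \varphi_{ji}(x_i)\Bigr),
  \qquad \varphi_{ji}\in H^*,\quad \zeta_j\in C(\mathbb{R}),
\]
approximate every continuous functional uniformly.

Their proof uses an orthogonal projection, a partition of unity and the complex Stone--Weierstrass theorem. The shortest argument we know of skips the first two tools and applies Stone--Weierstrass directly to sums of exponentials of linear functionals; see, e.g., \cite[proof of Theorem~2.1]{Ism}. In both arguments, the passage from continuous functions to exponential sums is left entirely to that theorem.

This note makes the passage directly. The quadratic term of the exponent in $e^{-t\|x-a\|^2}$ does not depend on the center $a$, so it cancels in any normalized average of such Gaussians. The average is therefore a quotient of exponential sums, and it only remains to expand the reciprocal of the denominator. Two displayed estimates thus replace the Stone--Weierstrass theorem and its proof.

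Section~\ref{sec:main} contains the entire argument. Sections~\ref{sec:quant} and~\ref{sec:app} record by-products and discuss earlier work, and Appendix~\ref{app:vector} treats Banach-valued maps.

\section{Main result}\label{sec:main}

Scalars are real. A complex Hilbert space is regarded as a real one, with inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$.

\begin{theorem}[Density on a compact set]\label{thm:main}
Suppose that $f$ is a continuous real function on a compact set $K\subset H^n$, and that $\varepsilon>0$. One can find $r\in\mathbb{N}$, functionals $\varphi_{ji}\in H^*$ and continuous functions $\zeta_j\colon\mathbb{R}\to\mathbb{R}$ for which
\[
  \sup_{x\in K}\,\Bigl|f(x)-\sum_{j=1}^r \zeta_j\Bigl(\sum_{i=1}^n \varphi_{ji}(x_i)\Bigr)\Bigr|<\varepsilon .
\]
\end{theorem}

\begin{proof}
Give $H^n$ the inner product $\langle v,x\rangle=\sum_i\langle v_i,x_i\rangle_H$, and let $\mathcal{E}$ be the linear span of the functions $x\mapsto e^{\langle v,x\rangle}$, $v\in H^n$. It contains the constants and is closed under multiplication. Each term $\alpha e^{\langle v,x\rangle}$ has the required form, with $\zeta(s)=\alpha e^s$ and $\varphi_i=\langle v_i,\cdot\rangle_H$, so it suffices to approximate $f$ by an element of $\mathcal{E}$. Assume $K\ne\emptyset$ and put $M:=\max_K|f|$.

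\medskip
\textbf{Step 1 (weights on a net).} By uniform continuity, there is $\delta>0$ such that
\begin{equation}\label{eq:uc}
  |f(x)-f(y)|\le\varepsilon/3\qquad\text{for all }x,y\in K\text{ with }\|x-y\|<2\delta .
\end{equation}
By compactness, there is a finite set $A\subset K$ such that every point of $K$ is within distance $\delta$ of a point of $A$. For $t>0$ and $a\in A$, define
\begin{gather*}
  w_a(x):=c\,e^{t(\|x\|^2-\|x-a\|^2)}=c\,e^{-t\|a\|^2}e^{\langle 2ta,x\rangle},\\
  N:=\sum_{a\in A}f(a)\,w_a,\qquad D:=\sum_{a\in A}w_a,
\end{gather*}
where $c=c(t)>0$ is small enough that $D\le1$ on $K$. Then $N,D\in\mathcal{E}$ and $D>0$.

\medskip
\textbf{Step 2 (the average $N/D$ is close to $f$).} Given $x\in K$, take $b\in A$ with $\|x-b\|\le\delta$. Every $a\in A$ with $\|x-a\|\ge2\delta$ satisfies
\[
  w_a(x)/D(x)\le w_a(x)/w_b(x)=e^{t(\|x-b\|^2-\|x-a\|^2)}\le e^{-3t\delta^2},
\]
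and \eqref{eq:uc} applies to all other $a\in A$. The positive weights $w_a(x)/D(x)$ sum to $1$, so
\begin{equation}\label{eq:avg}
  \Bigl|f(x)-\frac{N(x)}{D(x)}\Bigr|
  \le\sum_{a\in A}\frac{w_a(x)}{D(x)}\,|f(x)-f(a)|
  \le\frac{\varepsilon}{3}+2M|A|\,e^{-3t\delta^2}.
\end{equation}
The right-hand side does not depend on $x$. Fix $t$ so large that it is at most $2\varepsilon/3$.

\medskip
\textbf{Step 3 (removing the denominator).} Let $\mu:=\min_K D\in(0,1]$. For $q\ge1$, the function
\begin{equation}\label{eq:g}
  g:=N\sum_{k=0}^{q-1}(1-D)^k=\frac ND\,\bigl(1-(1-D)^q\bigr)
\end{equation}
is a polynomial in $N$ and $D$, so $g\in\mathcal{E}$. Since $|N/D|\le M$, on $K$ we have
\begin{equation}\label{eq:geo}
  |N/D-g|\le M(1-\mu)^q<\varepsilon/3
\end{equation}
for large $q$. Adding \eqref{eq:avg} and \eqref{eq:geo} gives $\sup_K|f-g|<\varepsilon$.
\end{proof}

\section{A quantitative corollary (covering number view)}\label{sec:quant}

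All parameters in the proof can be written down. The resulting bound on $r$ is very large, and we make no claim that it is efficient.

\begin{corollary}[Explicit size of the approximant]
Let $0<\varepsilon<M$, let $\delta$ satisfy \eqref{eq:uc}, and let $A\subset K$ be a $\delta$-net with $m$ points. Put $R:=\max_{x\in K}\|x\|$, and take
\[
  t=\frac{\log(6Mm/\varepsilon)}{3\delta^2}
  \qquad\text{and an integer}\qquad
  q>m\,e^{t(R^2+\delta^2)}\log\frac{3M}{\varepsilon}.
\]
Then Theorem~\ref{thm:main} holds with $r\le\binom{m+q}{m}$, and the approximant depends on $x$ only through the $m$ measurements $\langle a,x\rangle$, $a\in A$.
\end{corollary}

\begin{proof}
This $t$ makes the right-hand side of \eqref{eq:avg} equal to $2\varepsilon/3$. With $c=e^{-tR^2}/m$, each $w_a$ is at most $1/m$ on $K$, so $D\le1$ there. Also $D(x)\ge w_b(x)\ge ce^{-t\delta^2}$, with $b$ as in Step~2. Hence $\mu q>\log(3M/\varepsilon)$ and $M(1-\mu)^q\le Me^{-\mu q}<\varepsilon/3$. Finally, $g$ is a polynomial of degree at most $q$ in the $m$ functions $e^{2t\langle a,x\rangle}$. It has at most $\binom{m+q}{m}$ monomials, each a single exponential.
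\end{proof}

\section{Applications}\label{sec:app}

Two further density statements, usually deduced from Stone--Weierstrass, follow from the same argument.

\subsection{Polynomial approximation}
Take $H=\mathbb{R}$, and replace each exponential in $g$ by a Taylor polynomial of high degree. This gives Weierstrass's theorem on every compact subset of $\mathbb{R}^n$.

\subsection{Inputs without an inner product}
Let $K$ be a compact subset of a real topological vector space $X$ whose continuous dual $X^*$ separates points. Then the span of the functions $e^{\ell}$, $\ell\in X^*$, is still dense in $C(K)$.

Indeed, given $f$ and $\varepsilon$, the set $S:=\{(x,y)\in K^2:|f(x)-f(y)|\ge\varepsilon/3\}$ is compact. It is covered by the open sets $\{(x,y):\ell(x-y)\ne0\}$, $\ell\in X^*$. Let $\ell_1,\dots,\ell_d$ give a finite subcover, and put
\[
  \langle v,x\rangle:=\sum_{k=1}^d\ell_k(v)\ell_k(x),\qquad \|x\|:=\langle x,x\rangle^{1/2}.
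\]
The continuous function $\|x-y\|$ is positive on $S$, so it is at least some $2\delta>0$ there. This gives \eqref{eq:uc}. The rest of Steps~1--3 applies to this continuous seminorm as written, since definiteness was never used.

\paragraph{Remark on earlier work.}
The density statements are not new. Ridge functions on Banach spaces were studied by Sun and Cheney \cite{SC}, and versions for more general input spaces appear in \cite{Ism,BG}. Applying Stone--Weierstrass to the algebra $\mathcal{E}$ is a classical device; see \cite{DS,Ism}.

That argument takes only a few lines if Stone--Weierstrass is granted, so the relevant comparison includes a proof of that theorem. The usual proof \cite[Theorem~7.32]{Rud} approximates $|s|$ by polynomials, shows that the closed algebra is a lattice, interpolates at pairs of points, and runs two successive covering arguments. Brosowski and Deutsch \cite{BD} build approximate indicator functions from step-like polynomials, again through two covering arguments, and then sum over level sets of $f$. Ransford \cite{Ran} selects a minimal closed set by Zorn's lemma and obtains a contradiction by gluing two approximants with such polynomials. Section~\ref{sec:main} needs none of these constructions: it uses one finite net and checks one formula.

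The ingredients of that formula are also known. Normalized kernel averages go back to Nadaraya \cite{Nad}, Watson \cite{Wat} and Shepard \cite{She}. Writing Gaussian averages in softmax form is standard; see, e.g., \cite{GB}. Step~3 is the usual Neumann series. The closest construction we know of is due to Kratsios et al.\ \cite[proof of Theorem~4.1]{Kra}, who average over a net with polynomially decaying weights and carry out the divisions by Newton iteration. Our contribution is only to combine these ideas inside $\mathcal{E}$, where the weights are represented exactly and every product expands into a sum of ridge functions.

\section{Conclusion}

The theorem of Krylov and Penkin follows from compactness, the expansion of $\|x-a\|^2$ and the sum of a geometric progression. The approximant \eqref{eq:g} is built from finitely many values of $f$, and its nonlinearities are multiples of the exponential function. The number of terms it uses is large, and good rates under smoothness assumptions would call for a finer construction.

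\begin{thebibliography}{99}

\bibitem{BG} M.~J. Baghbanbashi and A.~Ghorbanalizadeh. Density of neural network classes on compact subsets of topological vector spaces. arXiv:2605.22482, 2026.

\bibitem{BD} B.~Brosowski and F.~Deutsch. An elementary proof of the Stone--Weierstrass theorem. \emph{Proc. Amer. Math. Soc.}, 81:89--92, 1981.

\bibitem{DS} P.~Diaconis and M.~Shahshahani. On nonlinear functions of linear combinations. \emph{SIAM J. Sci. Statist. Comput.}, 5:175--191, 1984.

\bibitem{GB} G.~Goel and P.~Bartlett. Can a transformer represent a Kalman filter? arXiv:2312.06937, 2023.

\bibitem{Ism} V.~E. Ismailov. Topological DeepONets and a generalization of the Chen--Chen operator approximation theorem. arXiv:2603.11972, 2026.

\bibitem{Kra} A.~Kratsios, S.~Brugiapaglia, B.~J. Kim, G.~Cousins and H.~S\'aez de Oc\'ariz Borde. Algorithmic foundations of deep learning: complexity-theoretic rates and a characterization of universal approximation. arXiv:2606.26705, 2026.

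\bibitem{KP} A.~Krylov and M.~Penkin. Universal approximation of continuous functionals on compact subsets via linear measurements and scalar nonlinearities. arXiv:2602.03290, 2026.

\bibitem{Nad} E.~A. Nadaraya. On estimating regression. \emph{Theory Probab. Appl.}, 9:141--142, 1964.

\bibitem{Ran} T.~J. Ransford. A short elementary proof of the Bishop--Stone--Weierstrass theorem. \emph{Math. Proc. Cambridge Philos. Soc.}, 96:309--311, 1984.

\bibitem{Rud} W.~Rudin. \emph{Principles of Mathematical Analysis}. McGraw-Hill, third edition, 1976.

\bibitem{She} D.~Shepard. A two-dimensional interpolation function for irregularly-spaced data. In \emph{Proc. 23rd ACM National Conference}, pages 517--524, 1968.

\bibitem{SC} X.~Sun and E.~W. Cheney. The fundamentality of sets of ridge functions. \emph{Aequationes Math.}, 44:226--235, 1992.

\bibitem{Wat} G.~S. Watson. Smooth regression analysis. \emph{Sankhy\=a Ser.~A}, 26:359--372, 1964.

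\end{thebibliography}

\appendix

\section{Banach-valued extension}\label{app:vector}

The second theorem of \cite{KP} requires no additional construction.

\begin{theorem}[Finite-rank approximants]
Suppose that $f$ is a continuous map from a compact set $K\subset H^n$ to a normed space $Y$, and that $\varepsilon>0$. One can find $y_1,\dots,y_r\in Y$ and $\varphi_{ji}\in H^*$ for which
\[
  \sup_{x\in K}\,\Bigl\|f(x)-\sum_{j=1}^r y_j\exp\Bigl(\sum_{i=1}^n\varphi_{ji}(x_i)\Bigr)\Bigr\|_Y<\varepsilon .
\]
\end{theorem}

\begin{proof}
Repeat Steps~1--3 with $\|\cdot\|_Y$ in place of the absolute value. The functions $w_a$ and $D$ remain scalar, while $N$ takes values in $Y$. Estimates \eqref{eq:avg} and \eqref{eq:geo} use only the triangle inequality and homogeneity of the norm, so $\sup_K\|f-g\|_Y<\varepsilon$. By \eqref{eq:g},
\[
  g=\sum_{a\in A}f(a)\,p_a,\qquad p_a:=w_a\sum_{k=0}^{q-1}(1-D)^k\in\mathcal{E}.
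\]
Expanding each $p_a$ into exponentials gives the stated form.
\end{proof}

\end{document}
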